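# When Inducing Paths Can Imitate Direct Causes in Model Explanation

Claude

*Autonomous unpublished manuscript*

## Abstract

A model intervention effect measures how a prediction changes when one feature is reset. With unobserved variables, this effect can be non-zero for a feature that reaches the outcome only through an inducing path. In this paper, we determine which of these false linkages can pass for true ones. For continuous features and any causal DAG, some link between two variables can be added without enlarging the total variation closure of the model if and only if the two variables are densely connected. All such links can be added at once. Added direct causes are imitated exactly whenever the features have conditional densities given their parents. For distributions with a density, this extends Pearl's conjecture on the untestability of instruments, proved by Gunsilius, from one graph to all graphs. It also follows that the controlled direct effect is either identified or entirely unconstrained. For discrete features, a logarithmic amount of entropy suffices to imitate a direct cause exactly. For binary features, there is a sharp threshold at one bit.

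## 1 Introduction

People who act on a predictive model want to know whether the features it relies on affect the outcome in the real world. A common way to inspect a model is to reset one feature, hold the others fixed and record the change in the prediction. Cheng et al. [1] call this the model intervention effect (MIE) and call its average the AMIE.

Cheng et al. asked when a non-zero AMIE indicates a direct cause of the outcome, or an activator or proxy of an unobserved direct cause. They described three cases of false linkage and proposed a test for two of them. The third case, inducing paths, was left as a residual risk and found to be infrequent in simulations. The question that remains is whether any analysis of the data can remove this risk.

Conditional independence tests cannot, but graphs with unobserved variables impose other constraints too. Some are equalities [2, 3] and some are inequalities [4, 5]. For discrete variables these are strong enough that every missing link restricts the observed distribution [6]. One might therefore expect that no inducing path can reproduce everything a true link can do.

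For continuous variables, one exception is known. Pearl [4] conjectured, and Gunsilius [7] proved, that the instrumental variable graph imposes no restriction when the treatment is continuous. For general graphs, Evans [8] showed that two *densely connected* variables can have any joint distribution, provided that they are independent of all the other variables. That result does not say whether a given distribution with dependent features can be reproduced after an edge is deleted. Section 3.3 and Appendix C give a fuller comparison.

The contributions of this paper are as follows.

1. We give a necessary and sufficient graphical condition for a missing link to be undetectable with continuous features. For direct causes, we reproduce the whole observed distribution exactly, and we show where exactness stops (Theorems 1–3).
2. We prove an all-or-nothing law for the controlled direct effect, which is the causal quantity that AMIE is meant to represent (Theorem 4).
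3. We give exact results for discrete features, including a sharp threshold in the binary setting of [1] (Theorems 5 and 6).

## 2 Preliminaries and problem definition

The observed variables are $\mathbf V=\mathbf X\cup\{Y\}$, where $\mathbf X=\{X_1,\dots,X_m\}$ is the set of features. The outcome $Y$ is binary and has no children. Each feature is binary or continuous, except in Theorem 5. We write $u,v,w$ for nodes and $X_v$ for the variable at node $v$.

A *causal model* on a DAG $\mathcal G$ makes each observed variable a measurable function of its parents and private noise. The unobserved variables are independent roots. Each has an arbitrary standard Borel range and at least two children. Every DAG can be reduced to this form [6]. After the reduction, the direct causes and activators of [1] are parents of $Y$, and the proxies share an unobserved parent with $Y$.

**Definition 1 (Links and false linkages).** Two observed variables are *linked* if one is a parent of the other or they share an unobserved parent. Let $f(\mathbf x)=P(Y=1\mid\mathbf x)$. An MIE of $X_j$ is a difference between two values of $f$ whose arguments differ only in $x_j$. A feature is a *false linkage* if it has a non-zero MIE and is not linked to $Y$.

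Densities are taken with respect to the product of Lebesgue and counting measures. Let $\mathcal M(\mathcal G)$ be the set of observed distributions that have a density and come from a causal model on $\mathcal G$. Let $\overline{\mathcal M}(\mathcal G)$ be its closure in total variation.

Two causal models with the same observed distribution have the same $f$ and the same AMIEs, and every statistic of the data has the same law in both. Our problem is to decide when adding a link to $\mathcal G$ produces no new distributions. The answer uses the following notion from [9], stated in a form suited to our proofs.

**Definition 2 (Dense connection).** A set $C\subseteq\mathbf V$ is *confounded* if it is connected under the relation of sharing an unobserved parent. It *drains into* $R\subseteq C$ if every member has a directed path to $R$ that stays in $C$. Let $C_v$ be the union of all confounded sets that drain into $\{v\}$. It is itself such a set.

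- Write $w\Rightarrow v$ if $w$, observed or not, is a parent of a member of $C_v$.
- Write $u\Leftrightarrow v$ if $u\ne v$ and some confounded set drains into $\{u,v\}$.

Observed variables $u$ and $v$ are *densely connected* if $u\Rightarrow v$, $v\Rightarrow u$ or $u\Leftrightarrow v$.

These relations can be computed in polynomial time [8, 9]. Densely connected variables are always joined by an inducing path in the standard sense, but the converse fails (Section 4).

Let $\mathcal G^+$ be $\mathcal G$ with an edge $w\to v$ added whenever $w\Rightarrow v$. It is acyclic because $w$ is already an ancestor of $v$. Let $\mathcal G^*$ be $\mathcal G^+$ with a new unobserved parent for each pair $u\Leftrightarrow v$.

## 3 Linking dense connections with imitation

All proofs are in Appendix B.

### 3.1 When the relays are continuous

A *relay* is an observed variable that has both a child and an unobserved parent in $\mathcal G$.

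**Assumption 1 (Continuous relays).** Every relay is continuous.

The assumption holds if all features are continuous. It also allows the feature under examination to be binary if that feature is not a relay.

We call a causal model *noisy* if each relay has a conditional density for every value of its parents. Gaussian models and additive noise models whose noise has a density are examples.

**Theorem 1 (Exact imitation of direct causes).** *Suppose that Assumption 1 holds. For every noisy causal model on $\mathcal G^+$, there is a causal model on $\mathcal G$ with exactly the same observed distribution. The two models also agree under every intervention on observed variables that are not relays.*

So if $X_j\Rightarrow Y$, a direct effect of $X_j$ on $Y$ of any size and form can be reproduced without the edge.

Faithfulness over the observed variables does not exclude the imitation. Suppose that the distribution is faithful to a graph between $\mathcal G$ and $\mathcal G^+$. Each of its conditional independences is a $d$-separation in that graph, and hence in the subgraph $\mathcal G$. The distribution is therefore faithful to $\mathcal G$ too.

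The next theorem drops the noise condition, includes proxies and gives the converse.

**Theorem 2 (The criterion for an undetectable link).** *Suppose that Assumption 1 holds.*

*(a) $\overline{\mathcal M}(\mathcal G)=\overline{\mathcal M}(\mathcal G^*)$.*

*(b) Suppose that $u$ and $v$ are not densely connected. Let $Q=Q_{uv}\otimes\bigotimes_{w\ne u,v}Q_w$ have a density, where $Q_{uv}$ is not a product. Then $Q\notin\overline{\mathcal M}(\mathcal G)$.*

*Consequently, for two unlinked variables, some link between them can be added without changing $\overline{\mathcal M}(\mathcal G)$ if and only if they are densely connected.*

For a class of graphs, Theorem 1 describes the model completely and leaves no inequality constraints.

**Corollary 1 (Graphs without inequality constraints).** *Suppose that Assumption 1 holds and fix a topological order. Suppose that, for every $v$, no predecessor of $v$ outside $C_v$ shares an unobserved parent with a member of $C_v$. Then $\mathcal M(\mathcal G)$ is exactly the set of densities that factorise according to the observed part of $\mathcal G^+$.*

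These three results do not need $Y$ to be binary. For the instrumental variable graph, Corollary 1 is Pearl's conjecture for distributions with a density.

The corollary also applies to the chain $X_1\to\cdots\to X_m\to Y$ with an unobserved parent for each consecutive pair. There the observed part of $\mathcal G^+$ is complete. Hence **every** density on continuous features and an outcome is generated by a DAG of in-degree at most three in which one arbitrarily chosen feature is the only feature linked to $Y$.

The gap between exact imitation in Theorem 1 and approximate imitation in Theorem 2 cannot be closed.

**Theorem 3 (The limits of exact imitation).** *Each of the following occurs for some $\mathcal G$ satisfying Assumption 1.*

*(a) A noisy model on $\mathcal G^*$ has an observed distribution outside $\mathcal M(\mathcal G)$.*

*(b) $\mathcal M(\mathcal G^+)\ne\mathcal M(\mathcal G)$.*

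*In particular, $\mathcal M(\mathcal G)$ need not be closed in total variation.*

With finite observed variables, in contrast, the model is always closed [10].

We next consider the size of an effect. The real counterpart of $f(\mathbf x)$ is $P(Y=1\mid do(\mathbf X=\mathbf x))$, whose differences are the controlled direct effects.

**Theorem 4 (All or nothing for controlled direct effects).** *Suppose that Assumption 1 holds. Let $P$ come from a noisy model on $\mathcal G^+$ and have a positive feature density.*

*(a) If $C_Y=\{Y\}$, any two models on $\mathcal G$ that generate $P$ agree on $P(Y=1\mid do(\mathbf x))$ for almost every $\mathbf x$.*

*(b) If $C_Y\ne\{Y\}$, let $g$ be any measurable $[0,1]$-valued function of the observed parents of $Y$ in $\mathcal G$. Then some model on $\mathcal G$ generates $P$ and satisfies $P(Y=1\mid do(\mathbf x))=g(\mathbf x)$ for every $\mathbf x$.*

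Part (a) is the known identification criterion [11]. Part (b) shows that when this criterion fails, no informative bound exists at any such $P$. Since $g$ is arbitrary, requiring the interventional response curve to be smooth does not help.

### 3.2 When the features are discrete

Imitation does not require infinite precision. It is enough for the relays to have some entropy.

**Theorem 5 (Exact imitation with finite ranges).** *Let $X_j$ have $M$ levels and be a parent of a member of a confounded set $C$ that drains into $\{Y\}$. Put $r=|C|-1\ge1$ and $N=5rM$. Consider a model with finite ranges on $\mathcal G$ with the edge $X_j\to Y$ added. Suppose that the conditional probability table of each member of $C\setminus\{Y\}$ has at most $F$ rows and no entry larger than*
$$\frac{2}{N^2\ln(2NF)}.$$
*Then a model on $\mathcal G$ has exactly the same observed distribution.*

Each relay thus needs only $2\log_2(rM)+\log_2\ln(2NF)+O(1)$ bits of conditional min-entropy.

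A single binary feature does not meet this requirement. When the graph is unknown, however, a few binary features can act together.

**Theorem 6 (A sharp threshold for binary features).** *Let all variables be binary, let $0<P(Y=1)<1$, and let $\mathbf T$ be a non-empty proper subset of $\mathbf X$. Suppose that*
$$P(\mathbf T=\mathbf t\mid Y=y)\le\tfrac12\qquad\text{for all }\mathbf t,y.$$
*Then $P$ is generated by a DAG with two unobserved variables in which only the members of $\mathbf T$ are linked to $Y$, and no feature is a cause of $Y$.*

*If $1/2$ is replaced by any larger constant, some $P$ satisfying the condition forces a feature outside $\mathbf T$ to be linked to $Y$ in every DAG that generates it.*

Two sufficiently variable features are therefore enough to make every other feature with a non-zero AMIE a false linkage. In the DAG constructed, those other features share an unobserved parent with a proxy, which is Case 2 of [1], yet they may depend on $Y$ marginally. The marginal independence test of [1, Theorem 4] therefore needs the additional condition that no other path to $Y$ is open.

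### 3.3 Summary of the results and discussion

**Table 1.** An unlinked feature $X_j$ under Assumption 1.

| Relation to $Y$ in $\mathcal G$ | Link that is imitated | Quality of the imitation |
|---|---|---|
| $X_j\Rightarrow Y$ | Direct cause | Exact for noisy models, otherwise arbitrarily close |
| $X_j\Leftrightarrow Y$ | Proxy | Arbitrarily close, but not always exact |
| Not densely connected | None | Any added link enlarges the closed model |

The inducing paths left open in [1] fall into two classes. Those without a dense connection are known to imply an equality constraint [3, 9]. For the others, Theorem 2 shows that no constraint that is closed in total variation separates the false linkage from the corresponding true link.

The closest results are those of Gunsilius [7] and Evans [8]. The first concerns a treatment that shares an unobserved parent with its child. In a general dense connection, no relay need share an unobserved parent with any of its children. The second makes the relays independent and uniform, so it does not preserve a given distribution of the features.

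We use the parity construction of [8], but only modulo changes to finitely many binary digits. Up to such changes, every distribution with a density looks uniform (Lemma 1). A relay can then carry a message while keeping its prescribed conditional distribution, even though the receiver does not know that distribution.

Two limitations should be noted. The imitating mechanisms are not continuous, so assumptions on the mechanisms themselves may exclude them, as they can for instruments [7]. Also, the theorems concern what data can refute, and they do not claim that imitation is common.

## 4 Demonstrations

We give two analytic examples that differ by one feature.

### 4.1 An inducing path that cannot imitate a direct cause

Take $X_j\to A\to B\to Y$, where $A$ and $Y$ share an unobserved parent. There is an inducing path from $X_j$ to $Y$, but $C_Y=\{Y\}$ and the pair is not densely connected. For positive feature densities, the graph requires
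$$\int f(x_j,a,b)\,p(a\mid x_j)\,da$$
to be free of $x_j$ [2].

Let $X_j$ be a fair coin, $A=X_j+N_1$ and $B=A+N_2$, with independent standard normal noise. Let $f=0.1+0.8x_j$. The constraint fails, so the graph is refuted.

### 4.2 An inducing path that can

Add a feature $D\to Y$, with one unobserved parent for $(A,D)$ and another for $(D,B)$. No two variables have both an edge and a shared unobserved parent. Nevertheless $C_Y=\{A,B,D,Y\}$, so $X_j\Rightarrow Y$.

Extend the distribution above by an independent standard normal $D$. The AMIE of $X_j$ is $0.8$ and all other MIEs vanish. By Theorem 1, the new graph generates this distribution exactly, although $X_j$ is the only feature that is not linked to $Y$.

To see how, let $K_1,K_2,K_3$ be random bit sequences stored in the parents of $(A,Y)$, $(A,D)$ and $(D,B)$. Let $c$ repeat the bit $X_j$ forever. Write $+$ for digitwise addition modulo 2, and $\approx$ for equality at all but finitely many digits. The three relays can keep their Gaussian laws while their digits satisfy
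$$A\approx K_1+K_2+c,\qquad D\approx K_2+K_3,\qquad B\approx K_3+A.$$
The mechanism of $Y$ computes $K_1+B+D\approx c$ and recovers $X_j$.

## 5 Conclusion

With continuous features, dense connection is the exact boundary between inducing paths that can imitate a true link and those that cannot. The controlled direct effect is either determined by the data and the graph or not restricted by them at all. Discrete features with modest entropy also allow exact imitation. For densely connected features, reading a model intervention effect as evidence of a link requires assumptions on the mechanisms, knowledge of the graph or further experiments.

## Appendix A Background

Let $\Gamma=\{0,1\}^{\mathbb N}$, with digitwise addition modulo 2 and the uniform measure. Write $a\approx b$ if $a$ and $b$ differ at finitely many positions. We rescale each continuous variable smoothly to the unit interval and identify it with its binary expansion in $\Gamma$. This preserves the existence of densities and is one-to-one outside a countable set.

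The first lemma is a case of the coupling theorem for group actions [12]. We give a direct proof because we need measurability in a parameter.

**Lemma 1 (Coupling up to finitely many digits).** *Let $\mu_\theta$ be a probability kernel on $\Gamma$ that has a density for every $\theta$. There is a randomised map $T(\theta,d)$, measurable in $(\theta,d)$, such that $T(\theta,d)\approx d$, and $T(\theta,D)\sim\mu_\theta$ when $D$ is uniform.*

*Proof.* Choose jointly measurable densities $p_\theta$. List the finitely supported sequences as $g_1,g_2,\dots$. Start with $a_0=1$ and $b_0=p_\theta$, and define
$$m_n(d)=\min\{a_{n-1}(d),\,b_{n-1}(d+g_n)\},$$
$$a_n(d)=a_{n-1}(d)-m_n(d),\qquad b_n(d+g_n)=b_{n-1}(d+g_n)-m_n(d).$$
The functions $a_n$ and $b_n$ decrease to non-negative limits $a$ and $b$ with equal integrals. For all $d$ and $n$, $\min\{a(d),b(d+g_n)\}=0$.

Suppose that $\int a>0$. The set $\bigcup_n(\{a>0\}+g_n)$ is then a tail event of positive measure. It has measure one by Kolmogorov's zero–one law. But $b$ vanishes on it, which contradicts $\int b=\int a$.

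So $a=b=0$ almost everywhere. This gives $\sum_n m_n(d)=1$ and $\sum_n m_n(x+g_n)=p_\theta(x)$ almost everywhere. Set $T(\theta,d)=d+g_n$ with probability $m_n(d)$, and $T(\theta,d)=d$ with any remaining probability. Every step is jointly measurable. ∎

The second lemma is the key-sharing device of [13], which also underlies the parity constructions in [8, 11].

**Lemma 2 (Keys that sum to zero).** *Let $C$ be confounded, and let the group be $\Gamma$, $\{0,1\}^\ell$ or $\mathbb R/\mathbb Z$. After independent coordinates are added to the unobserved variables, each $w\in C$ can compute a group element $k_w$ from its unobserved parents, such that $\sum_{w\in C}k_w=0$ and any $|C|-1$ of the keys are independent and uniform.*

*Proof.* Take a spanning tree of $C$ under the relation of sharing an unobserved parent. For each tree edge, store an independent uniform element in a shared parent. Add it to the key at one end and subtract it at the other. The keys then sum to zero.

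Root the tree at the omitted node. Each other $k_w$ equals, up to sign, the element on the edge from $w$ towards the root, plus terms from edges farther out. This triangular map preserves the uniform measure. ∎

A *district* is a maximal confounded set. To *cut* $w$ is to delete its incoming edges and draw $X_w$ independently from a law $\nu$. Fix a topological order, and write $P_{<w}$ and $P_{\le w}$ for the laws of its initial segments. The next lemma is the fixing operation of [3, 14], in a form that needs no positivity.

**Lemma 3 (Cutting).** *Let $w$ be the last member of its district. Let $P$ and $P'$ be the observed laws before and after cutting $w$. There is a kernel $K$ such that*
$$P=P_{\le w}\otimes K,\qquad P'=P_{<w}\otimes\nu\otimes K.$$

*Proof.* For each district $D$, let $N_D$ collect the unobserved parents and private noises of its members. These blocks are independent.

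Reveal the observed variables in order. Each is a function of the earlier ones and a single block. By induction, the blocks remain conditionally independent, and revealing a variable changes only the conditional law of its own block.

Hence, given $X_{\le w}$, the law of the blocks of the districts not containing $w$ depends only on $X_{<w}$. It is the same in the cut model. All later variables are the same functions of these blocks and $X_{\le w}$ in both models, which defines $K$. ∎

**The reduction.** Let $R$ be either $\{v\}$ or $\{u,v\}$, where $u$ is not a descendant of $v$. Repeat the following steps until neither applies.

1. Delete the variables outside $R$ that are not ancestors of $R$.
2. If a district that does not contain $v$ has an uncut member, cut its last member.

After the first application of step 1, we may take $v$ to be last in the order. A cut variable is a district by itself, so there are at most $|\mathbf V|$ cuts.

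At the end, the uncut variables form the district $C$ of $v$. No directed path enters a cut variable. Therefore $C$ is a confounded set of the original graph that drains into $R\cap C$.

## Appendix B Proofs

### Proof of Theorem 1

Let $\mathbf U$ be the unobserved variables of the given model. Let $\mu_w(\cdot\mid\theta_w)$ be the conditional law of $X_w$, where $\theta_w$ lists the values of its parents in $\mathcal G^+$. The new model keeps $\mathbf U$ and adds independent keys to it.

**Messages.** Split the digit positions into infinitely long *tracks*, one for each $v\in\mathbf V$. Write $x^v\in\Gamma$ for track $v$ of $x$.

Let $m_w\in\Gamma$ be zero outside track $w$. On track $w$, let it encode the values of the parents of $w$ in $\mathcal G$, excluding the keys. Such an encoding exists because a standard Borel space embeds measurably in $\Gamma$.

Fix an additive map $\rho:\Gamma\to\Gamma$ that copies each input digit to infinitely many output positions. Any $a\approx\rho(m)$ determines $m$ measurably, by taking the eventual value of the copies of each digit.

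**Keys.** For each $v$, apply Lemma 2 independently to $C_v$, giving keys $k^v_w\in\Gamma$. Every $w\in C_v\setminus\{v\}$ is a relay and has a child in $C_v$. Choose one such child $s_v(w)$.

**Mechanisms.** Each observed variable $v$ computes
$$S_v=k^v_v+\sum_{r:\,s_v(r)=v}X_r^v. \tag{1}$$
It decodes $S_v$ and combines the result with the values of its own parents to form $\theta_v$. If decoding fails, it uses a fixed default value.

A variable that is not a relay then samples from $\mu_v(\cdot\mid\theta_v)$ using private noise. A relay $w$ forms $D_w\in\Gamma$ with tracks
$$D_w^v=k^v_w+\rho(m_w)+\sum_{r:\,s_v(r)=w}X_r^v\qquad\text{if }w\in C_v\setminus\{v\}. \tag{2}$$
Its other tracks are private uniform noise. It then sets $X_w=T(\theta_w,D_w)$, using Lemma 1 for $\mu_w$. Every mechanism uses only parents in $\mathcal G$ and private noise.

**Decoding is correct.** Lemma 1 gives $X_w^v\approx D_w^v$. Sum (2) over $w\in C_v\setminus\{v\}$. Each $X_r^v$ with $s_v(r)\ne v$ appears on both sides and cancels. The keys sum to $k_v^v$. Thus
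$$S_v\approx\rho\Big(\sum_{w\in C_v\setminus\{v\}}m_w\Big). \tag{3}$$
The messages occupy different tracks, so $v$ recovers all of them. It therefore knows the values of all parents of members of $C_v$, which are its parents in $\mathcal G^+$.

**The distribution is correct.** For a relay $w$, let $\pi_w\in\Gamma$ consist of the keys $k_w^v$ in (2) and the private noise on its other tracks. By Lemma 2, the $\pi_w$ are independent and uniform. They are also independent of $\mathbf U$ and of the remaining private noise.

The key $k_v^v$ in (1) is a function of the $\pi_r$ for relays $r$ before $v$. By induction, $X_{<w}$ is a function of $\mathbf U$, the earlier $\pi_r$ and the earlier private noise. So $\pi_w$ is independent of $(\mathbf U,X_{<w})$.

Now $D_w$ is $\pi_w$ plus a function of $(\mathbf U,X_{<w})$. It is therefore uniform given $(\mathbf U,X_{<w})$. By Lemma 1, the conditional law of $X_w$ is $\mu_w(\cdot\mid\theta_w)$. The same holds by construction when $w$ is not a relay. The joint law of $(\mathbf U,\mathbf V)$ is thus the given one.

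An intervention on variables that are not relays leaves (2) and (3) intact. The same argument then applies to every variable that is not intervened on. ∎

### Proof of Theorem 2

**Part (a).** One inclusion holds because $\mathcal G$ is a subgraph of $\mathcal G^*$. For the other, let $P\in\mathcal M(\mathcal G^*)$. We may take each new unobserved variable of $\mathcal G^*$ to be uniform on $\Gamma$. Fix $\varepsilon>0$ and $n\in\mathbb N$.

*Step 1: finite precision.* We choose integers $n_v\ge n$ in reverse topological order. Let $[X_v]$ be the first $n_v$ digits of $X_v$, or $X_v$ itself if it is binary.

Once $n_v$ is chosen, martingale convergence gives a function that equals $[X_v]$ with probability at least $1-\varepsilon$. This function reads only finitely many digits of the observed parents and of the new unobserved parents of $v$. It may read the other unobserved parents and the private noise in full. Choose each $n_w$ large enough for all children of $w$. At the end, choose one integer $\ell$ large enough for all the new unobserved variables.

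Evaluating these functions in topological order reproduces $([X_v])_v$ with probability at least $1-|\mathbf V|\varepsilon$. Append fresh uniform digits to each continuous variable, and call the resulting law $\tilde P$.

The law $\tilde P$ is within $|\mathbf V|\varepsilon$ of the histogram approximation of $P$ on the grid $(n_v)_v$. The $L^1$ error of this histogram is at most twice the error on the coarser grid with all $n_v=n$. The latter tends to zero as $n\to\infty$, because $P$ has a density. It is therefore enough to show that $\tilde P\in\mathcal M(\mathcal G)$.

*Step 2: removing the new unobserved variables.* For each pair $u\Leftrightarrow v$, take a confounded set $C$ that drains into $\{u,v\}$. Each $w\in C\setminus\{u,v\}$ is a relay. Choose a child $s(w)\in C$ for it, and reserve $\ell$ of its appended digits for this pair.

Take fresh keys in $\{0,1\}^\ell$ from Lemma 2, and define
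$$D_w=k_w+\sum_{r:\,s(r)=w}D_r\qquad(w\in C).$$
Each $w\in C\setminus\{u,v\}$ writes $D_w$ in its reserved digits, where $s(w)$ can read it.

Following $s$ always ends at $u$ or $v$, so $D_u+D_v=\sum_wk_w=0$. The map from $(k_w)_{w\ne v}$ to $(D_w)_{w\ne v}$ is a triangular bijection. Hence the common value $D_u=D_v$ and all the reserved digits are independent and uniform.

Let $u$ and $v$ use this common value in place of the $\ell$ digits of their new unobserved parent. After this is done for all pairs, we have a model on $\mathcal G^+$ whose observed law is still $\tilde P$. It is noisy, because all but finitely many digits of each relay are fresh noise. Theorem 1 gives $\tilde P\in\mathcal M(\mathcal G)$.

**Part (b).** Label the pair so that $u$ is not a descendant of $v$. Suppose that a model on $\mathcal G$ has a law within $\eta$ of $Q$ in total variation. Run the reduction with $R=\{u,v\}$, cutting each $w$ with $\nu=Q_w$.

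Let the current law $P$ be within $\delta$ of the corresponding marginal of $Q$. Deleting variables does not increase this distance. Under $Q$, the variables other than $v$ are mutually independent, and $v$ is last in the order. By Lemma 3, a cut therefore changes the law by
$$d_{\rm TV}(P_{\le w},\,P_{<w}\otimes Q_w)\le2\delta.$$
Each cut at most triples the distance, so the final distance is at most $3^{|\mathbf V|}\eta$.

Let $C$ be the final district of $v$. If $u\in C$, then $u\Leftrightarrow v$, which is excluded. So $u$ has been cut, and $C\subseteq C_v$. Since $u\not\Rightarrow v$, the variable $u$ is not a parent of any member of $C$. Thus $X_v$ is a function of $N_C$ and of cut variables other than $X_u$, and it is independent of $X_u$.

It follows that $Q_{uv}$ is within $3^{|\mathbf V|}\eta$ of a product law. Product laws form a closed set that does not contain $Q_{uv}$. So $\eta$ is bounded below by a positive constant.

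**The final statement.** A densely connected pair is linked in $\mathcal G^*$, and by (a) adding that link changes nothing. For any other pair, a directed edge or a shared unobserved parent suffices to generate the law $Q$ of (b). ∎

### Proof of Corollary 1

A density that factorises according to the observed part of $\mathcal G^+$ defines a noisy model on $\mathcal G^+$ that ignores the unobserved variables. By Theorem 1, it lies in $\mathcal M(\mathcal G)$.

For the converse, we use the ordered local Markov property [14, 15]. Let $D$ be the district of $v$ in the graph restricted to $v$ and its predecessors. The property states that $X_v$ is independent of its predecessors given $D\setminus\{v\}$ and the observed parents of $D$. The hypothesis says that $D=C_v$. Every member of $C_v\setminus\{v\}$ is a parent of a member of $C_v$. So the conditioning set is exactly the set of observed parents of $v$ in $\mathcal G^+$. ∎

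### Proof of Theorem 3

**Part (a).** Take the edges $I\to A\to Y$ and $J\to B\to X_j$. Let $U_1,U_2,U_3$ be unobserved parents of $(X_j,A)$, $(A,B)$ and $(B,Y)$. Then $X_j\Leftrightarrow Y$.

Let $I$, $J$, $A-I$ and $B-J$ be independent standard normal variables. Let $X_j=Y$ be an independent fair coin. This law comes from a noisy model on $\mathcal G^*$.

Suppose that a model on $\mathcal G$ generates it. Absorb the private noise of $X_j$ into $U_1$, that of $A$ and $B$ into $U_2$, and that of $Y$ into $U_3$. Write $A=a(I,U_1,U_2)$ and $Y=y(A,U_3)$. Let $I'$ be an independent copy of $I$, and put $A'=a(I',U_1,U_2)$. Since $X_j$ is not a descendant of $I$,
$$y(A,U_3)=X_j=y(A',U_3)\quad\text{almost surely.}$$

For bounded measurable $h$, put $\beta(t)=E[h(U_3)y(t,U_3)]$. Since $U_3$ is independent of $(A,A')$, we have $\beta(A)=\beta(A')$ almost surely. Since $A'$ is independent of $I$, $E[\beta(A)\mid I]$ is constant. The normal location family is complete, so $\beta$ is constant almost everywhere.

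Thus $E[h(U_3)Y\mid I,U_1,U_2]$ is constant for every $h$. Testing against products of a function of $U_3$ and a function of $(I,U_1,U_2)$ gives $Y=E[Y\mid U_3]$. By symmetry, $X_j$ is a function of $U_1$. So $X_j$ and $Y$ are independent, which is a contradiction.

**Part (b).** Take the edges $X_j\to A\to Y$ and $I\to S$. Let $U_1,U_2$ be unobserved parents of $(A,Y)$ and $(A,S)$. Then $\mathcal G^+$ contains $X_j\to Y$.

Let $A$ and $I$ be independent and uniform on $(0,1)$. Let $S$ be digit number $\lfloor1/I\rfloor$ of $A$, and let $Y=X_j$ be an independent fair coin. This law has a density, and it is generated on $\mathcal G^+$ by taking $A=U_2$.

Suppose that a model on $\mathcal G$ generates it. Absorb the private noise of $S$ into $U_2$, and write $S=s(I,U_2)$. The variable $I$ is independent of $(A,U_2)$. By Fubini's theorem, for each $n$ there is a value $i$ such that $s(i,U_2)$ is almost surely digit $n$ of $A$. So $A$ is a function of $U_2$. Then $Y$ is a function of $U_1$, $U_2$ and its private noise. It is independent of $X_j$, which is a contradiction.

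By Theorem 2(a), both laws lie in $\overline{\mathcal M}(\mathcal G)\setminus\mathcal M(\mathcal G)$. ∎

### Proof of Theorem 4

**Part (a).** Take any model on $\mathcal G$ that generates $P$. Run the reduction with $R=\{Y\}$ and uniform laws $\nu$.

As long as the feature density is positive, $P_{<w}\otimes\nu$ and $P_{\le w}$ have the same null sets. By Lemma 3, the law after a cut is then determined by the law before it, and its feature density is again positive almost everywhere. So the final law is determined by $P$.

The final district of $Y$ lies in $C_Y=\{Y\}$. Hence all observed parents of $Y$ have been cut, and they are independent of the other inputs of $Y$. The final conditional law of $Y$ given these parents is its interventional law.

**Part (b).** Use the model constructed for Theorem 1, with one change. If $S_Y\approx\rho(m)$ holds for no $m$, let $Y$ equal 1 with probability $g$. By (3), this event has probability zero without intervention, so the observed law is still $P$.

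Under $do(\mathbf X=\mathbf x)$, the sum over $r$ in (1) is a constant. Since $|C_Y|\ge2$, the key $k_Y^Y$ is uniform, and so is $S_Y$. A uniform sequence is almost surely not eventually constant on the positions that $\rho$ assigns to the first input digit. So $Y$ uses $g$ with probability one. ∎

### Proof of Theorem 5

Label the levels of $X_j$ as $0,\dots,M-1$, and let $w_0\in C$ be a child of $X_j$. If $w_0=Y$, the edge is already in $\mathcal G$. So assume that $w_0\ne Y$.

**Placing the levels on a circle.** For each $w\in C\setminus\{Y\}$, give each level $x$ an independent uniform position $\phi_w(x)\in[0,1)$. For a row $p$ of the table of $w$, let
$$H_p(t)=\sum_xp(x)\,\mathbf 1\{\phi_w(x)\le t\}.$$
Since $\sum_xp(x)^2\le\max_xp(x)$, Hoeffding's inequality gives
$$\Pr\big(|H_p(t)-t|>1/N\big)\le2\exp\Big(-\frac{2}{N^2\max_xp(x)}\Big)\le\frac1{NF}.$$
A union bound over the rows and the points $t=1/N,\dots,(N-1)/N$ gives a failure probability below one. We can therefore fix an injective $\phi_w$ with no failure. By monotonicity, $\sup_t|H_p(t)-t|\le2/N$ for every row. So the $d$-quantile of $H_p$ is within $2/N$ of $d$.

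**Mechanisms.** Take keys in $\mathbb R/\mathbb Z$ from Lemma 2, and choose a child $s(w)\in C$ for each $w\in C\setminus\{Y\}$. Such a $w$ computes
$$D_w=k_w+\mathbf 1\{w=w_0\}\frac{X_j}{M}+\sum_{u:\,s(u)=w}\phi_u(X_u)\pmod 1.$$
It outputs the level whose position is the $D_w$-quantile of $H_p$, where $p$ is the row selected by its parents.

The key $k_w$ is independent of the original unobserved variables and the earlier observed variables. So $D_w$ is uniform given them, and $X_w$ has the required conditional law.

**Decoding.** Each $\phi_w(X_w)$ is within $2/N$ of $D_w$. Summing over $w$ as in (3) shows that
$$k_Y+\sum_{u:\,s(u)=Y}\phi_u(X_u)$$
is within $2r/N<1/(2M)$ of $X_j/M$ on the circle. So $Y$ recovers $X_j$ exactly and applies its original table. All other mechanisms are unchanged. ∎

### Proof of Theorem 6

**Construction.** Let $p_y$ be the law of $\mathbf T$ given $Y=y$. We need a coupling $(\mathbf T_0,\mathbf T_1)$ of $p_0$ and $p_1$ with $\mathbf T_0\ne\mathbf T_1$ almost surely. In the weighted form of Hall's theorem, a set with two or more values is compatible with every value. So only singletons need checking. Their condition is $p_0(\mathbf t)\le1-p_1(\mathbf t)$, which holds by hypothesis.

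Let $U$ be an unobserved parent of $Y$ and of the members of $\mathbf T$, with the law of $Y$. Let $W$ be an independent unobserved parent of all features. It contains $(\mathbf T_0,\mathbf T_1)$ and an independent random seed. Add edges from $\mathbf T$ to all other features.

Set $Y=U$ and $\mathbf T=\mathbf T_U$. The other features recover $U$ by comparing $\mathbf T$ with $\mathbf T_0$. They use the common seed to draw from $P(\mathbf X\setminus\mathbf T\mid\mathbf T,Y=U)$. The observed law is $P$.

**Sharpness.** We use the argument behind the inequalities of [5]. Fix $c\in(1/2,1)$. Let the most likely value $\mathbf t$ of $\mathbf T$ have probability $c$. For some $X_j\notin\mathbf T$, let $X_j=Y$ be a fair coin independent of $\mathbf T$.

Suppose that a DAG generates this law and links only members of $\mathbf T$ to $Y$. Under $do(\mathbf T=\mathbf t)$, the variables $Y$ and $X_j$ are functions of disjoint sets of independent inputs. They are therefore independent, with laws $\alpha$ and $\beta$, say.

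On the event $\mathbf T=\mathbf t$, their values under the intervention equal their actual values. So $c/2\le\alpha(y)\beta(y)$ for $y=0,1$. The Cauchy–Schwarz inequality gives
$$\sqrt{2c}\le\sum_y\sqrt{\alpha(y)\beta(y)}\le1,$$
which contradicts $c>1/2$. ∎

## Appendix C Related work

### C.1 Causal interpretation of model explanations

The problem studied here is the remaining case in [1]. Other work shows that attribution methods credit suppressor variables [16] and uses causal knowledge to correct the resulting collider bias [17]. Bilodeau et al. [18] prove that complete and linear attribution methods can fail to reveal the behaviour of the model itself. Our results concern the underlying causal system, and they apply to every method that depends only on the observed distribution.

### C.2 Constraints in graphs with unobserved variables

Equality constraints beyond conditional independence are described by the nested Markov model [2, 3, 14], and dense connection comes from that theory [9]. For discrete variables, the nested model has the same dimension as the true model [19], but inequalities remain [4, 5, 6]. Sachs et al. [20] derive complete sets of constraints for a class of discrete models. Theorem 2 identifies the missing links that these inequalities can no longer detect when the relays are continuous. It does not remove all inequalities, since those of $\mathcal G^*$ remain.

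Several ingredients of our proofs are known. Sending a value through a treatment is the idea behind Pearl's one-to-one generators [4]. Routing parities along two spanning trees is used in [8], which also contains the exact, non-quantitative counterpart of Theorem 2(b). Low-order digits are used to hide information in the hardness result of [21]. The new step is to combine parity routing with the coupling of Lemma 1 and a repetition code, so that the entire observed distribution is preserved in an arbitrary graph.
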